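\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumitem}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Tuning Many Parameters on Approximately Convex Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Harmonic mutation tunes one parameter in polylogarithmic time on approximately unimodal landscapes. We ask what is possible for $D$ interacting parameters with $\phi$ values each, using error-free comparisons. We introduce $(\alpha,\beta)$-approximately convex landscapes, where $\alpha$ measures ruggedness and $\beta$ counts exceptional configurations. They include all convex landscapes and all landscapes that are approximately unimodal in an unknown norm. We prove that, given $\alpha$ and $\beta$, an exact optimum can be sampled within $(C\alpha)^D(\log\phi+\beta)$ expected comparisons, for an absolute constant $C$. For $\phi\ge\alpha^2$ and $\beta\le(\phi/\alpha)^D$ this is optimal up to the value of $C$. In particular, convex integer minimisation takes $2^{\Theta(D)}\log\phi$ comparisons of integer points, improving on the published bound $2^{O(D^2\log D)}\log\phi$. In contrast, for $D\ge2$, every elitist single-incumbent configurator with a fixed step distribution needs $\Omega(\phi^D)$ expected iterations on some convex landscape. Our upper bound counts comparisons only, not the computation between them.
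\end{abstract}

\section{Introduction}

An algorithm configurator learns about a parameter landscape by comparing configurations. Each comparison requires runs of the target algorithm, so the number of comparisons is the natural measure of its cost. Experiments indicate that parameter landscapes often have a simple global shape, and that the response to individual parameters is frequently unimodal or convex~\cite{PH18}. It is therefore important to know how far such a shape can be exploited.

Hall, Oliveto and Sudholt~\cite{HOS20} gave a rigorous answer for one parameter with $\phi$ values. They modelled ruggedness by \emph{$(\alpha,\beta)$-approximate unimodality}: a value at distance $i\ge\beta$ from the optimum must beat all values at distance more than $\alpha i$. Their configurator ParamHS, which uses the harmonic step distribution of~\cite{DRWW10}, needs $O(\alpha\log^2\phi+\alpha\beta\log\phi)$ expected comparisons on these landscapes. They left larger problem classes for future work.

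With several parameters a new difficulty appears. The good configurations may form thin, oblique and asymmetric valleys, whose shape is unknown and changes from one level of performance to the next. Results on search with multiplicatively distorted distances~\cite{KCDK18,CG24} do not apply, since they use information about the metric. The problem is hard even without ruggedness. If subgradients are available, a convex function of $D$ integer variables can be minimised with $2^{O(D)}\log\phi$ queries~\cite{BO17}. With comparisons, Chirkov et al.~\cite{CGM19} obtained $D^{O(D)}\log\phi$, and a deterministic lower bound of order $3^D\log\phi$ for a class containing the convex functions. Their algorithm queries fractional points, which are not configurations. For comparisons of integer points, the best published bound we know is $2^{O(D^2\log D)}\log\phi$, due to Veselov et al.~\cite{VGZC20}.

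In this paper we treat ruggedness and unknown geometry together. We define \emph{$(\alpha,\beta)$-approximate convexity}, an affine-invariant extension of approximate unimodality. We first show that no fixed step distribution helps an elitist configurator on this class, and we prove lower bounds for all comparison-based configurators. We then prove our main result: $(C\alpha)^D(\log\phi+\beta)$ comparisons suffice. For $\phi\ge\alpha^2$ and $\beta\le(\phi/\alpha)^D$, the lower bound has the same form with a smaller constant. Thus, in this range and for every fixed number of parameters, the black-box complexity is $\Theta(\alpha^D(\log\phi+\beta))$.

Our configurator follows the scheme of Lenstra~\cite{Len83}: shrink the candidate region while it is thick relative to the grid, and slice it into layers otherwise. Two ingredients give the bound. The first is a cut that tolerates ruggedness and samples only integer points. Cuts derived from values of exactly convex functions go back to~\cite{NY83,Pro96}. The second is a potential that pays for all slicing at once. Estimating each branching separately by the subspace flatness theorem~\cite{RR23} would lose a factor $(\log D)^{O(D)}$.

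The potential adapts the $H$-functional of K\"ahler geometry and the convexity argument for the uniqueness of its minimiser~\cite{DS20,HL24,BLXZ23}. We were led to such tools by very recent work on integer programming in singly exponential time~\cite{IP26}; see also~\cite{Flat26}. We use no result of these preprints. We have not compared our proof with theirs, and we claim no priority for the purely geometric Lemma~\ref{lem:slice}.

\section{Preliminaries}

\paragraph{The Model.}
Let $\phi\ge2$ and $X=\{0,\dots,\phi-1\}^D$. A landscape is a function $f\colon X\to\R$, to be minimised. A \emph{comparison} \texttt{better}$(x,y)$ reports whether $f(x)<f(y)$, and we say that it \emph{samples} $x$ and $y$. The \emph{time} is the number of comparisons up to the first one that samples an optimum. Other computation is free. The black-box complexity of a class is the least worst-case expected time of a randomised configurator. All implicit constants are absolute unless $D$ is said to be fixed.

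\paragraph{Approximate Convexity.}
Write $X_r=\{y\in X: f(y)\le r\}$.

\begin{definition}\label{def:ac}
Let $\alpha\ge1$ and let $\beta\ge0$ be an integer. A landscape $f$ is \emph{$(\alpha,\beta)$-approximately convex} if there are an optimum $t$ and a set $E\subseteq X$ with $|E|\le\beta$ such that, for all $r>f(t)$, all $0\le s<1/\alpha$ and all $x\in X\setminus E$,
\[
x\in(1-s)t+s\conv X_r\quad\Longrightarrow\quad f(x)<r .
\]
\end{definition}

In words, a sublevel set may have holes, but shrinking its convex hull towards the optimum by a factor of more than $\alpha$ yields only better configurations, apart from the exceptions. The class grows with $\alpha$ and $\beta$, and it is closed under strictly increasing transformations of $f$. It contains the following three families, where we write $x=(1-s)t+sb$ with $b\in\conv X_r$.

\begin{enumerate}[label=(\roman*)]
\item \emph{Distorted convex landscapes.} Suppose $g\le f-f(t)\le\alpha g$ on $X$, where $g$ is convex and $g(t)=0$. Then $f(x)-f(t)\le\alpha s\,g(b)<r-f(t)$. In particular, \emph{convex landscapes}, meaning restrictions of convex functions to $X$, are $(1,0)$-approximately convex.

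\item \emph{Approximately unimodal landscapes in any norm.} Suppose that
\begin{equation}\label{eq:norm}
x\notin E\ \text{ and }\ \|y-t\|>\alpha\|x-t\|\quad\Longrightarrow\quad f(x)<f(y).
\end{equation}
If $x\ne t$, then some $y\in X_r$ has $\|y-t\|\ge\|b-t\|>\alpha\|x-t\|$, so the definition holds. The landscapes of~\cite{HOS20} are therefore $(\alpha,2\lceil\beta\rceil)$-approximately convex.

\item \emph{Discrete convic functions}~\cite{CGM19,VGZC20}. These satisfy $f(z)\ge f(x)$ whenever $z-x$ is a non-negative combination of vectors $x-y$ with $f(y)\le f(x)$. Since $t-x=\frac{s}{1-s}(x-b)$, the inequality $f(x)\ge r$ would give $f(t)\ge r$. So they are $(1,0)$-approximately convex.
\end{enumerate}

\paragraph{Thick Sets.}
For the upper bound we round $\alpha$ up to an integer and put
\[
\varepsilon=\frac1{128\alpha}.
\]
Let $A\subset\Z^D$ be finite and non-empty, let $P=\conv A$, and let $d$ be the dimension of $P$. We identify the integer points of the affine hull of $A$ with $\Z^d$ by an affine bijection, and measure volume in these coordinates. We call $A$ \emph{thick} if $d\ge1$ and $\varepsilon P+\Z^d=\R^d$. In that case $\varepsilon P$ contains a measurable \emph{fundamental domain} $F$, a set with exactly one point from each coset of $\Z^d$. It has volume $1$, and its translates by points of $A$ are disjoint subsets of $(1+\varepsilon)P$. Hence
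\begin{equation}\label{eq:count}
\vol P\ge1\quad\text{and}\quad |A|\le2^d\vol P\qquad\text{for thick }A.
\end{equation}

\paragraph{The Cut-and-Slice Configurator.}
ParamCS (Algorithm~\ref{alg:cs}) is started with $A=X$. It compares every configuration that it samples with an incumbent, keeps the better one, and finally returns the incumbent. The cutting and slicing operations are specified in Section~\ref{sec:upper}. Both preserve the property $A=\conv A\cap\Z^D$.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\STATE $P\gets\conv A$; $d\gets\dim P$
\IF{$d=0$}
  \STATE sample the point of $A$
\ELSIF{$A$ is not thick}
  \STATE slice $A$ as in Lemma~\ref{lem:slice} and call ParamCS on each layer
\ELSIF{$\vol P<\beta(2^{16}\alpha)^d$}
  \STATE sample all points of $A$
\ELSE
  \STATE find a halfspace $H$ as in Lemma~\ref{lem:cut} and call ParamCS$(A\cap H)$
\ENDIF
\end{algorithmic}
\caption{ParamCS$(A)$, with parameters $\alpha$ and $\beta$.}
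\label{alg:cs}
\end{algorithm}

\section{General Lower Bounds}

Call a configurator \emph{static} if it works as follows. It keeps one incumbent $x$, initialised independently of $f$. In each iteration it draws a step $v\in\Z^D$ from a fixed distribution and samples $x+v$, and possibly $x-v$, when these are feasible. It then keeps a best one among $x$ and the samples. ParamRLS with the $\ell$-step operator and ParamHS~\cite{HOS20} are static. The definition also allows steps that change all parameters at once.

\begin{theorem}\label{thm:static}
Let $D\ge2$. Every static configurator needs $\Omega(\phi^D)$ expected iterations to sample the optimum of some convex landscape.
\end{theorem}

\begin{proof}
There are $\Omega(\phi^D)$ vectors $v\in X$ with $v_1\ge\phi/2$ and $\gcd(v_1,v_2)=1$. Fix one for which the steps $\pm v$ have total probability $O(\phi^{-D})$. The only configurations on the line $\R v$ are $0$ and $v$. For $t\in\{0,v\}$ let
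\[
f_t(x)=\max\{N\dist(x,\R v),\ \|x-t\|_2\}.
\]
For large $N$, the values off the line do not depend on $t$ and exceed those on the line. The runs on $f_0$ and $f_v$ therefore agree until the line is first sampled. That iteration cannot sample both $0$ and $v$, as $v/2\notin\Z^D$. So for one choice of $t$, with probability at least $1/2$, the line is never sampled or its non-optimal point becomes the incumbent. From there, only the steps $\pm v$ can lead to an accepted move. \qed
\end{proof}

The next theorem holds for all configurators. Its second part hides the optimum in one of many small balls, an idea also used in~\cite{CG24}.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item Convex landscapes have black-box complexity at least $c\,2^D\log\phi$.
\item If $\phi\ge\alpha^2$ and $\beta\le(\phi/\alpha)^D$, then $(\alpha,\beta)$-approximately convex landscapes have black-box complexity at least $(c\alpha)^D(\log\phi+\beta)$.
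\end{enumerate}
\end{theorem}

\begin{proof}
By Yao's principle it suffices to consider deterministic configurators on random landscapes.

(a) For each of the $n=2^{D-1}$ vectors $u\in\{0,1\}^{D-1}$, choose $m_u\in\{0,\dots,\phi-1\}$ independently and uniformly, and put $f_0(u,i)=(i-m_u)^2$. Obtain $f$ by lowering the value at $(u^*,m_{u^*})$ to $-1$, for a uniform $u^*$. These points lie on parallel edges of the prism $\Pi=[0,1]^{D-1}\times[0,\phi-1]$, and the values are convex along each edge. Their lower convex envelope thus interpolates them. It is a maximum of finitely many affine functions, so it extends to $\R^D$. Take its maximum with $N\dist(x,\Pi)-1$. For $N$ large enough, this is a convex landscape whose values outside $\Pi$ do not depend on the random choices. Give $f_0$ the same values there.

The runs on $f$ and $f_0$ agree until the optimum of $f$ is sampled. Let $k=\lceil n/2\rceil$ and $T=\lfloor k\log_2(\phi)/6\rfloor$. The first $T$ comparisons have at most $2^T$ outcome sequences, each of which samples at most $2T$ points. By a union bound over sequences and subsets of their points, the run on $f_0$ samples at least $k$ of the points $(u,m_u)$ with probability at most $2^T4^T\phi^{-k}\le2^{-1/2}$. Otherwise it misses $(u^*,m_{u^*})$ with probability at least $1/2$. The expected time is $\Omega(T+1)$.

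(b) We prove the two terms separately. Suppose that $f$ differs from a fixed landscape only inside one of $n$ disjoint sets, chosen uniformly, and that this set contains all optima. Then the expected time is $\Omega(n)$, because a comparison touches at most two sets.

Let $\|\cdot\|$ be the maximum norm. Suppose $\alpha\ge2$, $\|t\|\le R$ and $\rho=2R/(\alpha-1)$. If $\|x-t\|>\rho$ and $\|y-t\|>\alpha\|x-t\|$, then
\begin{equation}\label{eq:hide}
\|y\|>\alpha\|x-t\|-R\ge\|x-t\|+R\ge\|x\| .
\end{equation}

\emph{The term $\log\phi$.} For $\alpha<64$ use (a). For $\alpha\ge64$, let $f(x)=\|x-t\|-\rho-1$ on the ball $\|x-t\|\le\rho$, and $f(x)=\|x\|$ elsewhere. By~\eqref{eq:hide}, property~\eqref{eq:norm} holds with $E=\emptyset$. There are $\Omega(\log\phi)$ powers $R$ of $4$ with $\alpha\le R<\phi$. For each of them, let $t$ range over an integer grid of spacing $\lceil7R/\alpha\rceil$ in $[R/2,R]^D$. This gives at least $(\alpha/16)^D$ balls for each $R$. All the balls are disjoint, since $\rho\le3R/\alpha$.

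\emph{The term $\beta$.} Assume $\beta\ge1$. For $\alpha\ge2$, take $R=\lfloor(\alpha-1)\beta^{1/D}/8\rfloor$ and $t$ uniform in $\{0,\dots,R\}^D$. Let $f(t)=-1$ and $f(x)=\|x\|$ otherwise. The ball of radius $\rho\le\beta^{1/D}/4$ about $t$ has at most $\beta$ integer points. With these as exceptions, \eqref{eq:hide} gives~\eqref{eq:norm}. There are at least $(\alpha/16)^D\beta$ choices of $t$.

For $\alpha<2$, take $R=\lfloor\beta^{1/D}\rfloor-1$ and $t$ uniform in $E=\{0,\dots,R\}^D$. Let $f(t)=-1$ and $f(x)=\max\{\|x\|,R\}$ otherwise. A point $x\notin E$ as in Definition~\ref{def:ac} has $R<\|x\|\le(1-s)R+sr$, so $f(x)<r$. There are at least $2^{-D}\beta$ choices of $t$. \qed
\end{proof}

\section{Performance of the Cut-and-Slice Configurator}\label{sec:upper}

\begin{theorem}\label{thm:main}
There is a constant $C$ such that, for all $D\ge1$, $\phi\ge2$, $\alpha\ge1$ and $\beta\ge0$, ParamCS stops on every landscape after at most
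\[
(C\alpha)^D(\log\phi+\beta)
\]
comparisons. If the landscape is $(\alpha,\beta)$-approximately convex, it returns an optimum with probability at least $1/2$, and with certainty if $\beta=0$.
\end{theorem}

\begin{corollary}
\begin{enumerate}[label=(\alph*)]
\item The black-box complexity of $(\alpha,\beta)$-approximately convex landscapes is at most $2(C\alpha)^D(\log\phi+\beta)$. In the range of Theorem~\ref{thm:lower}(b), this is optimal up to the value of $C$.
\item The black-box complexity of convex landscapes, and of discrete convic ones, lies between $c\,2^D\log\phi$ and $C^D\log\phi$ for all $D$ and $\phi$.
\item If $\beta=0$, time $2(2C\alpha)^D\log\phi$ suffices without knowledge of $\alpha$.
\end{enumerate}
\end{corollary}

Parts (a) and (b) follow from independent restarts and Theorem~\ref{thm:lower}. For (c), run ParamCS with $\alpha=1,2,4,\dots$ in turn. The proof of Theorem~\ref{thm:main} works unchanged if $X$ is the set of integer points of any known convex subset of the box, so convex constraints on the parameters are allowed.

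\subsection{Cutting Thick Sets}

We cannot sample a fractional point. The first lemma surrounds it by nearby integer points instead, so that in every direction one of them is at least as far out.

\begin{lemma}\label{lem:round}
Let $A$ be thick. There is a point $o\in P$ such that $K=P-o$ and $M=K\cap(-K)$ satisfy:
\begin{enumerate}[label=(\alph*)]
\item $\vol M\ge4^{-d}\vol P$;
\item every $y\in\R^d$ lies in the convex hull of a set $R(y)$ of at most $d+1$ integer points of $y+4\varepsilon K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F\subseteq\varepsilon P$ be a fundamental domain, and write its barycentre as $\varepsilon p$ with $p\in P$. Given $y$, draw $U$ uniformly from $F$, and let $U'$ be the unique point of $F$ for which
\[
Z=y-2\varepsilon p+U+U'
\]
is integral. The map $U\mapsto U'$ is induced by a reflection of $\R^d/\Z^d$, so $U'$ is also uniform on $F$. Thus $Z$ has mean $y$ and lies in $y+2\varepsilon(P-p)$. By Carath\'eodory's theorem, $y$ is in the convex hull of at most $d+1$ values of $Z$.

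Next, $\int\vol(P\cap(2q-P))\,dq=2^{-d}(\vol P)^2$, and the integrand vanishes outside $P$. So some $q\in P$ has $\vol((P-q)\cap(q-P))\ge2^{-d}\vol P$. For $o=(p+q)/2$, the set $K$ contains both $\frac12(P-q)$ and $\frac12(P-p)$. These inclusions give (a) and (b), respectively. \qed
\end{proof}

\begin{lemma}\label{lem:cut}
Let $A=P\cap\Z^D\subseteq X$ be thick. On every landscape, $O(d(512\alpha)^d)$ comparisons of points of $A$ suffice to find a closed halfspace $H$ with $A\cap H\neq\emptyset$ and
\[
\vol(P\cap H)\le(1-16^{-d})\vol P .
\]
If $f$ is $(\alpha,\beta)$-approximately convex and $t\in A$, then the probability that $t\notin H$ and no optimum is sampled is at most $(d+1)\beta(512\alpha)^d/\vol P$.
\end{lemma}

\begin{proof}
Move the origin to the point $o$ of Lemma~\ref{lem:round}. The configurations now lie in a translate of $\Z^d$. Put $s=1/(4\alpha)$ and $\delta=1/(64\alpha)$, so that $2\delta+4\varepsilon=s/4$.

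\emph{The sample.} Let $Y$ be a maximal subset of $(1-s)K$ whose pairwise differences avoid $\delta M$. Then $(1-s)K\subseteq Y+\delta M$. The sets $y+\frac\delta2M$ with $y\in Y$ are disjoint subsets of $K$, and $\vol(\frac\delta2M)\ge(512\alpha)^{-d}\vol P$. Hence $|Y|\le(512\alpha)^d$. By averaging, some translate of $\frac\delta2M$ contains at least $\vol(\frac\delta2M)$ points of $\Z^d$. Subtracting one of them gives
\begin{equation}\label{eq:shifts}
|\delta M\cap\Z^d|\ge(512\alpha)^{-d}\vol P .
\end{equation}
Draw $u$ uniformly from $\delta M\cap\Z^d$ and sample
\[
Q=\bigcup_{y\in Y}\bigl(R(y)+u\bigr).
\]
We have $Q\subseteq(1-s+\delta+4\varepsilon)K\subseteq K$, so $Q\subseteq A$. Also $(1-s)K\subseteq\conv Q+2\delta K$. Comparing support functions gives $\conv Q\supseteq(1-s-2\delta)K\supseteq\frac14K$.

\emph{The halfspace.} Order $Q$ as $x_1,x_2,\dots$ from best to worst, breaking ties by a fixed rule. Let $j\ge2$ be the least index with $\frac14K\subseteq\conv\{x_1,\dots,x_j\}$. A binary search for $j$, with linear-time median selection on the undecided points, finds the set $\{x_1,\dots,x_{j-1}\}$ in $O(|Q|)$ comparisons. Some point of $\frac14K$ can be strictly separated from this set. So there is a linear function $\theta$ with
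\[
\max_K\theta=1\qquad\text{and}\qquad\theta(x_i)<\tfrac14\quad\text{for all }i<j .
\]
Let $H=\{\theta\le\frac12\}$, which contains $x_1$. Note that $|\theta|\le1$ on $M$. If $a\in K$ has $\theta(a)=1$, then $\frac34a+\frac14M$ lies in $K\cap\{\theta\ge\frac12\}$. Its volume is at least $16^{-d}\vol P$, which proves the volume bound.

\emph{The error probability.} Fix $y\in Y$ with $y-(1-s)t\in\delta M$. This choice does not depend on $u$. Suppose $\theta(t)>\frac12$. Then $\theta(y+u)>\frac{1-s}2-2\delta>\frac14$, so some $x\in R(y)+u$ has $\theta(x)>\frac14$. This point is not among $x_1,\dots,x_{j-1}$, so $f(x)\ge r$, where $r=f(x_j)$. On the other hand,
\[
x\in(1-s)t+(2\delta+4\varepsilon)K=(1-s)t+s\cdot\tfrac14K\subseteq(1-s)t+s\conv X_r .
\]
By Definition~\ref{def:ac}, either $x_j$ is optimal or $x\in E$. The set $R(y)+u$ meets $E$ for at most $(d+1)\beta$ values of $u$, and~\eqref{eq:shifts} completes the proof. \qed
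\end{proof}

\subsection{Slicing Thin Sets}

A \emph{slicing} of $A$ is its partition into the non-empty level sets, or \emph{layers}, of a linear function that is not constant on $A$. Every layer has smaller dimension than $A$. A single slicing may produce many layers, so we control all slicings together.

\begin{lemma}\label{lem:slice}
There is a function $\Phi$ on the non-empty finite subsets of $\Z^D$ such that:
\begin{enumerate}[label=(\alph*)]
\item $1\le\Phi(A)\le(4e/\varepsilon)^D$;
\item $\Phi(A')\le\Phi(A)$ whenever $A'\subseteq A$;
\item if $|A|\ge2$ and $A$ is not thick, then $A$ has a slicing $A_1,\dots,A_k$ with $\sum_i\Phi(A_i)\le\Phi(A)$.
\end{enumerate}
\end{lemma}

We will define $\Phi(A)$ by a minimisation problem over the Laurent polynomials with exponents in $A$. Its minimiser is unique. If the minimiser has a continuous symmetry, that symmetry gives the slicing. If it has none, $A$ turns out to be thick.

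We use the following known facts. Let $\mathbb T=(\mathbb C\setminus\{0\})^n$ and $z\in\mathbb T$. Let $w,w_1,\dots,w_k$ be non-zero Laurent polynomials in $n$ variables, and let $\gamma>0$ be rational. ``Integrable at $z$'' means integrable on a neighbourhood of $z$, and $\ord_z$ is the order of vanishing.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item The exponent vectors for which $\prod_j|w_j|^{-2\gamma_j}$ is integrable at $z$ form a relatively open subset of $\R_{\ge0}^k$. For fixed exponents, the points at which it is not integrable form a Zariski closed set \cite[Sect.~9.2--9.3]{Laz04}.
\item The function $|w|^{-2\gamma}$ is integrable at $z$ if $\gamma\ord_zw<1$, and it is not if $\gamma\ord_zw\ge n$. Integrability at $z$ persists under small perturbations of $w$ within a finite-dimensional space of Laurent polynomials~\cite{DK01}.
\item The function $(\sum_j|w_j|^2)^{-\gamma}$ is integrable at $z$ if and only if $\prod_j|w_j|^{-2\gamma_j}$ is, for some $\gamma_j\ge0$ with sum $\gamma$. This is the summation formula for multiplier ideals~\cite{Tak06,JM08}, applied to principal ideals.
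\item If $\gamma<1$ and $w$ is a general linear combination of the $w_j$, then $|w|^{-2\gamma}$ and $(\sum_j|w_j|^2)^{-\gamma}$ are integrable at the same points \cite[Sect.~9.2]{Laz04}.
\item (Nadel vanishing \cite[Thm.~9.4.8]{Laz04}.) Let $W$ be a smooth complex projective variety, $N$ an integral divisor and $\Delta$ an effective $\mathbb Q$-divisor with $N-\Delta$ nef and big. Then $H^1(W,\mathcal O(K_W+N)\otimes\mathcal J(\Delta))=0$. Here $\mathcal J(\Delta)$ is the multiplier ideal. Where $\Delta=\gamma\operatorname{div}(w)$, its zeros are the points at which $|w|^{-2\gamma}$ is not integrable.
\end{enumerate}

The next lemma is the toric case of the usual way of obtaining a section from an isolated singularity \cite[Sect.~10.4]{Laz04}. Put $\tau=\varepsilon/2$.

\begin{lemma}\label{lem:nadel}
Let $P\subset\R^d$ be a $d$-dimensional polytope with integer vertices, and let $m\ge1$ be an integer. Let $w_1,\dots,w_k$ be non-zero Laurent polynomials with exponents in $mP$. If the set of points of $\mathbb T$ at which $(\sum_j|w_j|^2)^{-\tau/m}$ is not integrable is finite and non-empty, then $\varepsilon P+\Z^d=\R^d$.
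\end{lemma}

\begin{proof}
By (F4) we may replace the $w_j$ by a single $w$. We use the standard dictionary of toric geometry~\cite{Ful93}. Let $W\supseteq\mathbb T$ be a smooth projective toric variety whose fan refines the normal fan of $P$. Let $u_\rho$ be the primitive ray generators and $\Gamma_\rho$ the boundary divisors, so that $K_W=-\sum\Gamma_\rho$. With $a_\rho=-\min_P\langle u_\rho,\cdot\rangle$, the divisor $G=\sum a_\rho\Gamma_\rho$ is nef and big, and $\operatorname{div}(w)+mG$ is effective.

Fix $y\in\mathbb Q^d$ and put $b_\rho=\varepsilon a_\rho-\langle u_\rho,y\rangle$. Then $\varepsilon P+y$ is defined by the inequalities $\langle u_\rho,x\rangle\ge-b_\rho$. Let
\[
N=\sum_\rho\lceil b_\rho\rceil\Gamma_\rho,\qquad
\Delta=\frac\tau m\bigl(\operatorname{div}(w)+mG\bigr)+\sum_\rho\bigl(\lceil b_\rho\rceil-b_\rho\bigr)\Gamma_\rho .
\]
The divisor $N-\Delta$ is numerically equivalent to $(\varepsilon-\tau)G$, so it is nef and big. By (F5), every section of $K_W+N$ on the zero scheme of $\mathcal J(\Delta)$ extends to $W$. This scheme has an isolated point, so $K_W+N$ has a non-zero section. Its sections are spanned by the monomials whose exponents $x\in\Z^d$ satisfy $\langle u_\rho,x\rangle\ge1-\lceil b_\rho\rceil$ for all $\rho$. Any such $x$ lies in $\varepsilon P+y$. Hence the closed set $\Z^d-\varepsilon P$ contains $\mathbb Q^d$, and so it equals $\R^d$. \qed
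\end{proof}

\begin{proof}[of Lemma~\ref{lem:slice}]
Let $V_A$ be the complex vector space of Laurent polynomials with exponents in $A$. A \emph{weighted basis} $(g,\lambda)$ consists of a basis $(g_i)$ of $V_A$ and real weights $(\lambda_i)$. It defines a filtration $\F$ by the subspaces $\F^a=\operatorname{span}\{g_i:\lambda_i\ge a\}$, $a\in\R$. The multiset of weights depends only on $\F$. We will use the elementary fact that any two filtrations of a finite-dimensional space can be defined using the same basis.

Call a probability vector $\nu$ \emph{admissible at $z$} if $\prod_i|g_i|^{-2\tau\nu_i}$ is integrable at $z$. Since $V_A$ contains a monomial, some $g_i$ does not vanish at $z$, and the corresponding unit vector is admissible. With $\one=(1,\dots,1)$, define
\[
L_z(\F)=\sup\{\langle\nu,\lambda\rangle:\nu\text{ admissible at }z\},\qquad
\Phi(A)=\inf_{\F}\ e^{L_\one(\F)}\sum_ie^{-\lambda_i}.
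\]
By (F1), the supremum may be taken over rational $\nu$. The expression being minimised does not change if a constant is added to all weights.

\emph{Step 1: $L_z$ depends only on the filtration.} Let $(g',\lambda')$ also define $\F$. Let $\nu$ be rational and admissible at $z$ for $g$, and choose $m$ with $m\nu$ integral. Each $g_i$ is a linear combination of those $g'_j$ with $\lambda'_j\ge\lambda_i$. So $w=\prod g_i^{m\nu_i}$ is a linear combination of products $w_1,\dots,w_k$, each of which has $m$ factors from $g'$ of total weight at least $m\langle\nu,\lambda\rangle$. As $|w|^2$ is at most a constant times $\sum|w_j|^2$, the function $(\sum|w_j|^2)^{-\tau/m}$ is integrable at $z$. By (F3), so is some product $\prod|w_j|^{-2\gamma_j}$ with $\sum\gamma_j=\tau/m$. This product has the form $\prod|g'_i|^{-2\tau\nu'_i}$, where $\nu'$ is a probability vector with $\langle\nu',\lambda'\rangle\ge\langle\nu,\lambda\rangle$. The claim follows by symmetry.

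\emph{Step 2: proof of (a) and (b).} If $g_i(\one)\ne0$, then $L_\one\ge\lambda_i$. Hence $\Phi(A)\ge1$. For the upper bound, use the filtration by order of vanishing, with $\lambda_i=\tau\ord_\one g_i$. Applying (F2) to $\prod g_i^{m\nu_i}$ gives $L_\one\le D$. The number of basis elements of order $j$ is at most the number of monomials of degree $j$ in $D$ variables. Therefore $\sum e^{-\lambda_i}\le(1-e^{-\tau})^{-D}\le(2/\tau)^D$, which proves (a).

For (b), given $\F$, choose a basis defining it of which a subset spans $V_{A'}$. Restricting to that subset increases neither $L_\one$ nor $\sum e^{-\lambda_i}$.

For (c), note that $\Phi$ is unchanged by integer translations, by unimodular changes of coordinates, and by deleting variables that do not occur. So we may assume that $A$ is full-dimensional in $\Z^d$, where $d\ge1$.

\emph{Step 3: the infimum is attained.} Take a minimising sequence with $\min_i\lambda_i=0$. By Gram--Schmidt in order of decreasing weight, we may take the bases orthonormal for a fixed inner product. The order of vanishing at $\one$ is bounded on $V_A\setminus\{0\}$, because $V_A$ has finite dimension. By (F2), there is thus a fixed $\eta>0$ with the following property: mass $\eta$ on any basis element and mass $1-\eta$ on one that does not vanish at $\one$ is admissible. Hence $L_\one\ge\eta\max_i\lambda_i$, and the weights stay bounded.

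Pass to a convergent subsequence. By (F2), a rational $\nu$ that is admissible for the limit basis is eventually admissible along the sequence. So $L_\one$ of the limit is at most the lower limit of $L_\one$, and the limit is a minimiser.

\emph{Step 4: the minimiser is unique.} Normalise the weights so that $\sum e^{-\lambda_i}=1$. Minimisers then have $L_\one=h$, where $h=\ln\Phi(A)$. Write two minimisers in a common basis, with weights $\lambda$ and $\lambda'$. For a fixed basis, $L_\one$ is a supremum of linear functions of the weights, so it is at most $h$ at $(\lambda+\lambda')/2$. If $\lambda\ne\lambda'$, then $\sum e^{-(\lambda_i+\lambda'_i)/2}<1$, contradicting minimality.

Let $\F$ be the normalised minimiser. For $z\in\mathbb T$, the substitution $g(x)\mapsto g(z_1x_1,\dots,z_dx_d)$ preserves $V_A$. It takes $\F$ to a filtration $z\F$ with the same weights and with $L_\one(z\F)=L_z(\F)$. Consequently
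\begin{equation}\label{eq:stab}
L_z(\F)\ge h,\quad\text{with equality exactly on }S=\{z\in\mathbb T:z\F=\F\}.
\end{equation}
The stabiliser $S$ is a Zariski closed subgroup of $\mathbb T$.

\emph{Step 5: if $S$ is finite, then $A$ is thick.} Fix a weighted basis for $\F$. For each rational probability vector $\nu$ with $\langle\nu,\lambda\rangle>h$, consider the set of points at which $\nu$ is not admissible. These sets are Zariski closed by (F1), and their intersection is $S$ by~\eqref{eq:stab}. The Zariski topology is Noetherian, so finitely many vectors $\nu^1,\dots,\nu^k$ already give the intersection $S$. Let $m$ be a common denominator and put $w_j=\prod_ig_i^{m\nu^j_i}$. The exponents of $w_j$ lie in $mP$.

The function $(\sum|w_j|^2)^{-\tau/m}$ is integrable at every $z\notin S$, since some $\nu^j$ is admissible there. If it were integrable at some $z\in S$, then by (F3) a convex combination of the $\nu^j$ would be admissible at $z$. This would give $L_z(\F)>h$, contradicting~\eqref{eq:stab}. As $\one\in S$, Lemma~\ref{lem:nadel} shows that $A$ is thick.

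\emph{Step 6: if $S$ is infinite, then $A$ can be sliced.} An infinite closed subgroup of $\mathbb T$ contains a subgroup $\{(\zeta^{\ell_1},\dots,\zeta^{\ell_d}):\zeta\ne0\}$ with $0\neq\ell\in\Z^d$. Let $A_1,\dots,A_k$ be the layers of $\langle\ell,\cdot\rangle$. This subgroup acts on the spaces $V_{A_j}$ by distinct characters. Each invariant subspace $\F^a$ is therefore the direct sum of its intersections with them. So $\F$ has a weighted basis that is a union of weighted bases of the $V_{A_j}$, with index sets $I_j$, say. Each of these has $L_\one\le h$. Hence
\[
\sum_j\Phi(A_j)\le\sum_je^h\sum_{i\in I_j}e^{-\lambda_i}=e^h=\Phi(A).
\]
Together with Step 5, this proves (c). \qed
\end{proof}

It remains to show that a thick set has enough potential to pay for its cuts. We use Milman's ellipsoid theorem~\cite{MP00}: for an absolute constant $C_0$ and every convex body in $\R^d$, there is an ellipsoid such that each of the two is covered by $C_0^d$ translates of the other.

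\begin{lemma}\label{lem:pay}
There is a constant $c_0>0$ such that every thick set $A=P\cap\Z^D$ of dimension $d$ has $\Phi(A)\ge(c_0\alpha)^d$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be such an ellipsoid for $\varepsilon P$, centred at $0$. Let $\mathcal V$ be the Voronoi cell of $\Z^d$ in the norm with unit ball $\mathcal E$. It is convex and symmetric, and it contains no non-zero integer point. Since $\varepsilon P$ maps onto $\R^d/\Z^d$, the image of $\mathcal E$ has measure at least $C_0^{-d}$. A shortest point of any coset that meets $\mathcal E$ lies in $\mathcal V\cap\mathcal E$, so $\vol(\mathcal V\cap\mathcal E)\ge C_0^{-d}$. Covering $\mathcal E$ by translates of $\varepsilon P$, we find $v$ such that $B=\varepsilon P\cap(\mathcal V+v)$ has volume at least $C_0^{-2d}$.

The set $\frac12P$ contains $\frac1{2\varepsilon}B$ and also a fundamental domain. Averaging over $y$ in that domain, we find a set
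\[
A'=\Z^d\cap\bigl(\tfrac1{2\varepsilon}B+y\bigr)\subseteq A\qquad\text{with}\qquad|A'|\ge(2\varepsilon C_0^2)^{-d}.
\]
No subset $A''$ of $A'$ is thick. Otherwise, integer translates of the compact set $\varepsilon\conv A''$ would cover an affine space of positive dimension, and by connectedness two of them would meet. This would put a non-zero integer point in $\varepsilon(\conv A''-\conv A'')\subseteq\frac12(B-B)\subseteq\mathcal V$. So Lemma~\ref{lem:slice}(c) slices $A'$ all the way down to single points, and $\Phi(A)\ge\Phi(A')\ge|A'|$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Number of comparisons.} Consider the recursion tree of a run. By Lemma~\ref{lem:slice}(b) and (c), the potentials of the children of a node sum to at most the potential of that node. Hence, over any set of nodes none of which is an ancestor of another, the potentials sum to at most $\Phi(X)\le(512e\alpha)^D$.

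A \emph{phase} is a maximal path of nodes of equal dimension. Dimensions never increase along a path, and slicing lowers them. So the first nodes of the phases of any given dimension have total potential at most $\Phi(X)$. In particular, there are at most $\Phi(X)$ nodes of dimension $0$.

Consider a phase of dimension $d\ge1$ that starts at $A_0$. Some projection onto $d$ coordinates is injective on the affine hull of $A_0$ and maps its integer points into $\Z^d$. Thus $\vol\conv A_0\le\phi^d$. By Lemma~\ref{lem:cut} and~\eqref{eq:count}, the phase has at most $1+16^dd\ln\phi$ cuts, each of cost $O(d(512\alpha)^d)$. It has at most one exhaustive step, of cost at most $2^d\beta(2^{16}\alpha)^d$ by~\eqref{eq:count}. If the phase makes any comparison, then it contains a thick set, and so $\Phi(A_0)\ge(c_0\alpha)^d$ by Lemmas~\ref{lem:pay} and~\ref{lem:slice}(b). Its cost is therefore at most
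\[
C_1^d\,(\log\phi+\beta)\,\Phi(A_0)
\]
for a constant $C_1$. Summing over the phases of each dimension, and then over $d\le D$, gives the stated bound.

\emph{Correctness.} Follow the path of nodes that contain $t$. Slicing never discards $t$. So an optimum is sampled unless some cut on this path discards $t$ without sampling one. By Lemma~\ref{lem:cut}, this is impossible if $\beta=0$.

Let $\beta\ge1$. The cuts of dimension $d$ on the path are applied to volumes of at least $\beta(2^{16}\alpha)^d$, and each of them multiplies the volume by at most $1-16^{-d}$. In every run, their conditional error probabilities thus sum to at most
\[
(d+1)\beta(512\alpha)^d\cdot\frac{16^d}{\beta(2^{16}\alpha)^d}=(d+1)8^{-d}.
\]
The total error probability is at most $\sum_{d\ge1}(d+1)8^{-d}=15/49<1/2$. \qed

\section{Conclusions}

A roughly convex global shape is enough to tune any fixed number of interacting parameters with logarithmically many comparisons, even if nothing is known about the geometry of the landscape. In the range of Theorem~\ref{thm:lower}, ruggedness costs a factor of order $\alpha$ per parameter, and the number of exceptional configurations is added to $\log\phi$. Exponential dependence on $D$ is unavoidable already for convex landscapes. Static mutation, which succeeds for one parameter, is no better than exhaustive search in the worst case for two or more.

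ParamCS shows how many comparisons are needed, but it is not a practical tuner. We have not bounded the work needed to compute its cuts and slicings, and its constants are large. It remains open whether a simple adaptive mutation operator can achieve a comparable bound. It would also be valuable to identify realistic restrictions on parameter interactions under which the dependence on $D$ becomes polynomial.

\end{document}
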